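# The Almost Measurable Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority judgments on a finite electorate are represented by a measure exactly when they are coherent, and no finite part of the coherence scheme suffices. This paper shows that a finite part does suffice if the measure may misjudge a fraction $\varepsilon$ of all voting blocs, counted uniformly. In the worst case over all finite electorates, the length of the coherence conditions required is
$$(1/\varepsilon)^{(\frac12+o(1))\log_2\log_2(1/\varepsilon)}\qquad(\varepsilon\to0).$$
The upper bound rests on a removal theorem: any subset of $\{-1,1\}^n$ with no zero-sum sequence up to this length lies in an open halfspace through the origin, once at most $\varepsilon2^n$ of its points are deleted. The same upper bound holds for trade robustness of simple games and for cancellation in linear comparative probability orders. The lower bounds are deduced from constructions of Alon and Vũ and of Han.

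## 1. Introduction

A representation theorem says when qualitative judgments can be read as reports about a quantity. For finite structures the answer is usually an infinite scheme, which forbids contradictory configurations of every length. This is so for comparative probability (Kraft, Pratt, and Seidenberg, 1959; Scott, 1964) and for weighted voting (Taylor and Zwicker, 1992). Only finitely many instances of a scheme can ever be checked, so it matters what those instances establish.

Moss and Pedersen (2026a) raise this issue for strict majorities. They characterize measurable social decision frames by a scheme called *coherence*, and they ask whether finitely many of its instances imply the rest. The answer is negative (Moss and Pedersen, 2026b, who also report an earlier proof by Blanco). Indeed, for simple games on $n$ voters the shortest contradiction can have length $n^{(1/2+o(1))n}$ (Han, 2026). These results leave open whether a frame that passes every short test, on a vast electorate, bears any resemblance to a weighted majority.

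This paper makes two contributions. The first is to show that it does. For every $\varepsilon>0$, a bounded part of the coherence scheme guarantees a measure that classifies all but a fraction $\varepsilon$ of the blocs correctly. The bound does not depend on the number of voters. The underlying theorem also applies to *partial* judgments, with no assumption of monotonicity or completeness.

The second is to determine the bound, including the leading constant in its exponent. It is the bound for exact representation, with the number of voters replaced by $\log_2(1/\varepsilon)$. In this sense, approximating an arbitrarily large electorate to within $2^{-n}$ takes about as much coherence as representing $n$ voters exactly.

Section 2 fixes definitions. Section 3 states the upper bounds and compares them with earlier work, and Section 4 shows that their exponent is optimal. Technical preliminaries and proofs are in the Appendices.

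## 2. Social Decision Frames & Zero-Sum Sequences

A **frame** is a pair $(W,\mathcal M)$, where $W=[n]$ is a set of voters and $\mathcal M\subseteq2^W$ is a family of blocs. Its family of **ties** is $\mathcal H=\{B:B\notin\mathcal M,\ B^c\notin\mathcal M\}$. The frame is **measurable** if there are positive integer weights for which $\mathcal M$ consists of the blocs with more than half of the total weight.

We identify a bloc with its sign vector in $Q_n=\{-1,1\}^n$, so that complementation becomes negation. Write $\lambda$ for the uniform probability on a cube and $\mathbb E$ for its expectation. The **distance** between two frames on $W$ is $\lambda(\mathcal M\triangle\mathcal M')$.

**Definition 2.1 (Finite Coherence).** A frame is **$k$-coherent** if the following holds for every $1\le j\le k$ and every sequence $x_1,\dots,x_j\in Q_n$. If

- (c1) every $x_i$ is in $\mathcal M\cup\mathcal H$, and (c2) $\sum_ix_i\le0$ in every coordinate,

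then

- (c3) every $x_i$ is in $\mathcal H$, and (c4) $\sum_ix_i=0$.

These are the conditions $\phi_1,\dots,\phi_k$ of Moss and Pedersen (2026a), written with sign vectors.

**Definition 2.2 (Depth).** A **zero-sum sequence** in $A\subseteq Q_n$ is a nonempty finite sequence of members of $A$, with repetitions allowed, whose sum is $0$. The **depth** of $A$ is
$$\operatorname{depth}(A)=\min_{w\in\mathbb R^n}\lambda\{x\in A:w\cdot x\le0\}.$$

This is the Tukey depth of the origin. Think of $A$ as the blocs that have been judged to be majorities, with nothing said about the others. A zero-sum sequence lists such blocs so that each voter is in exactly half of them. The depth measures how many judgments must be withdrawn before some real weights agree with the rest.

The next example shows that some restriction on how judgments are counted is necessary.

**Example 2.3 (Arbitrary Distributions).** Fix $k$, and sample $Cn$ independent uniform points of $Q_n$, where $C$ is a large constant. By the Vapnik–Chervonenkis inequality, with probability tending to $1$, every closed halfspace through the origin contains at least a quarter of the sample. On the other hand, a given nonempty multiset of sample indices has sum zero with probability at most $2^{-n}$. So for large $n$ there is a sample with no zero-sum sequence of length at most $k$, on which all weights misjudge at least a quarter of the points. No bound independent of $n$ is therefore possible if $\lambda$ is replaced by an arbitrary distribution.

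## 3. Finite Coherence and Approximate Measures

Logarithms are to base $2$. Put
$$L=\log(1/\varepsilon),\qquad K(\varepsilon)=L^{L/2}(\log L)^{5L}=(1/\varepsilon)^{(\frac12+o(1))\log\log(1/\varepsilon)}.$$
Throughout this section $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, and $n$ is arbitrary.

**Theorem 3.1 (Removal).** *Every $A\subseteq Q_n$ of depth at least $\varepsilon$ contains a zero-sum sequence of length at most $K(\varepsilon)$, with at most $(1/\varepsilon)^{O(1)}$ distinct terms.*

**Theorem 3.2 (Approximate Representation).** *Every $K(\varepsilon)$-coherent frame is within distance $\varepsilon$ of a measurable frame on the same voters.*

Theorem 3.2 allows ties, and the weights it provides are strictly positive.

The proof of Theorem 3.1 has two stages. First, voters are merged until only $(1/\varepsilon)^{O(1)}$ remain, while an exact fractional contradiction is preserved. Second, this contradiction is rounded to a short integral one. Its support contains a dense family of blocs that can be exchanged for one another to absorb rounding errors. The errors fall into only about $L^{L/2}$ classes modulo such exchanges. So among that many rounded multiples of the contradiction, two have errors in the same class, and their difference can be repaired exactly.

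### 3.1. Simple games and comparative probability

A **simple game** is an upward closed family of winning coalitions, neither empty nor all of $2^W$. A **trade** of length $j$ consists of $j$ winning and $j$ losing coalitions, with each voter occurring equally often on the two sides.

A **linear comparative probability order** is a strict linear order $\succ$ on $2^W$ such that $B\succ\varnothing$ for nonempty $B$, and $B\succ C$ if and only if $B\setminus C\succ C\setminus B$. A **cancellation failure** of length $j$ consists of comparisons $B_i\succ C_i$, for $i\le j$, in which each point lies in as many $B_i$ as $C_i$.

**Corollary 3.3.**

1. *If a simple game has no trade of length at most $K(\varepsilon)$, then some nonnegative weights and quota classify all but $\varepsilon2^n$ coalitions correctly.*
2. *If a linear comparative probability order has no cancellation failure of length at most $K(\varepsilon)$, then there is a strictly positive probability measure $\mu$ such that $\mu(B)>\mu(C)$ for all but $\varepsilon4^n$ of the pairs with $B\succ C$.*

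### 3.2. Comparison with other results

The closest work concerns exact representation. Taylor and Zwicker (1995) construct games whose shortest trades are arbitrarily long. Gvozdeva and Slinko (2011) and Kawana and Matsui (2021) bound the shortest trade by determinants, obtaining $n^{(1/2+o(1))n}$, and Han (2026) shows that this is attained. Taking $\varepsilon=2^{-n-1}$ in Corollary 3.3(1) recovers an upper bound of that form. The determinant argument itself gives no bound independent of $n$.

Several known results are independent of dimension but reach a different conclusion. The robust Chow theorem of De, Diakonikolas, Feldman, and Servedio (2014) and the halfspace tester of Matulef, O'Donnell, Rubinfeld, and Servedio (2010) work with real-valued averages. The Carathéodory theorem of Adiprasito, Bárány, Mustafa, and Terpai (2020) gives an average that is *near* the origin. A violation of coherence needs a condition that holds exactly at every voter. In form, Theorem 3.1 resembles the theorem of Fox, Keevash, and Sudakov (2010) that directed graphs far from acyclic have short cycles. It is also related in spirit to the Gaussian convexity theorem of Hua, Song, and Tudose (2026). Neither is used here.

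The proofs borrow several ideas. Separating influential voters from the rest follows Servedio (2007) and Matulef et al. (2010). Random partitions of variables are familiar from junta testing (Fischer et al., 2004). Lemma A.1 is the standard comparison of Tukey depth with zonoid depth (Koshevoy and Mosler, 1997). Auerbach bases are used as in $\ell_1$ sampling (Dasgupta et al., 2009). The packing argument and the use of dissociated sets are standard in additive combinatorics (Tao and Vu, 2006). Lemma A.5 adapts the Fourier and Hölder arguments of Halász (1977) and Ball (1989).

## 4. The Exponent Cannot Be Improved

Let $k_{\rm set}(\varepsilon)$ be the least $k$ such that, for every $n$, each subset of $Q_n$ of depth at least $\varepsilon$ has a zero-sum sequence of length at most $k$. Let $k_{\rm frame}(\varepsilon)$ be the least $k$ such that every $k$-coherent frame is within distance $\varepsilon$ of a measurable frame.

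**Theorem 4.1.** *As $\varepsilon\to0$, both $k_{\rm set}(\varepsilon)$ and $k_{\rm frame}(\varepsilon)$ equal*
$$(1/\varepsilon)^{(\frac12+o(1))\log\log(1/\varepsilon)}.$$

The upper bounds are Theorems 3.1 and 3.2. The lower bounds are short deductions from two known constructions, which are used nowhere else.

- **Alon and Vũ (1997).** There are invertible $N\times N$ matrices with entries $\pm1$ whose inverses have an entry of absolute value at least $N^{(1/2-o(1))N}$.
- **Han (2026, Corollary 1.2).** For large $N$ there is a non-weighted simple game on $N$ voters whose shortest trade has length at least $N^{(1/2-o(1))N}$.

## 5. Conclusion

Measurability has no finite axiomatization by coherence conditions, but finitely many of them force it to any prescribed accuracy. Theorem 4.1 gives the rate at which length is exchanged for accuracy.

Three questions remain. The first is whether the factor $(\log L)^{5L}$ can be reduced to $2^{O(L)}$. The second is whether $O(L)$ distinct blocs always suffice in Theorem 3.1. The third is which distributions on blocs, besides the uniform one, admit such a theorem.

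## Appendix A. Technical Preliminaries

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. An unmarked norm is the Euclidean norm of a vector or the $L^2$ norm of a function. On the cube, $f=\sum_S\hat f(S)x^S$ is the Fourier expansion.

We use Motzkin's theorem of the alternative, Sperner's theorem, and the following standard facts. For the first two, see O'Donnell (2014).

- **Berry–Esseen.** If $\|w\|=1$ and $\max_j|w_j|\le b$, then $\lambda\{y:|w\cdot y+t|\le b\}\le3b$ for every real $t$.
- **Bonami.** A polynomial $f$ of degree at most $2$ in independent signs, with coefficients in a Hilbert space, satisfies $\mathbb E\|f\|^4\le81(\mathbb E\|f\|^2)^2$. This follows from the scalar case by Cauchy–Schwarz.
- **Auerbach.** A finite-dimensional normed space has a basis of unit vectors $f_i$ such that $\max_i|c_i|\le\|\sum_ic_if_i\|$ for all scalars $c_i$.
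- **Carathéodory.** A nonnegative combination of vectors in $\mathbb R^r$ is a nonnegative combination of at most $r$ of them.

Call a function $g$ on $Q_n$ **centered** if $\mathbb E[g(x)x]=0$.

**Lemma A.1.** *If $\operatorname{depth}(A)\ge\alpha>0$, there is a centered $g$ with $0\le g\le\mathbf 1_A$ and $\mathbb Eg=\alpha$.*

*Proof.* Otherwise, separation gives $w$ with $\mathbb E[g\,w\cdot x]>0$ for all $g$ satisfying $0\le g\le\mathbf 1_A$ and $\mathbb Eg=\alpha$. A multiple of the indicator of $\{x\in A:w\cdot x\le0\}$ contradicts this. ∎

**Lemma A.2.** *Let $g\ge0$, $t\ge0$ and $z\in\mathbb R^n$. If $|w\cdot z|\le t\,\mathbb E[g|w\cdot x|]$ for all $w$, then $z=\mathbb E[g\psi x]$ for some function $\psi$ with $|\psi|\le t$.*

*Proof.* The compact convex set of all such vectors $\mathbb E[g\psi x]$ has support function $w\mapsto t\,\mathbb E[g|w\cdot x|]$. ∎

**Lemma A.3.** *If $A$ is closed under changing coordinate $i$ from $-1$ to $1$, then replacing $w_i$ by $|w_i|$ does not increase $\lambda\{x\in A:w\cdot x\le0\}$.*

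*Proof.* On an edge in direction $i$, the set $A$ contains both endpoints, neither, or only the upper one. If $w_i<0$, the replacement swaps the two values of $w\cdot x$ and puts the larger at the upper endpoint. ∎

**Lemma A.4.** *If $y_1,\dots,y_s$ have length at most $\Lambda$ in a Euclidean norm, the zonotope $\sum_i[0,1]y_i$ is covered by $2^s$ balls of radius $\Lambda\sqrt s/2$.*

*Proof.* Given $\sum t_iy_i$, round each $t_i$ independently to $0$ or $1$, with mean $t_i$. The expected squared error is at most $s\Lambda^2/4$. So the balls centered at the subset sums suffice. ∎

The next estimate is the source of the constant $\frac12$. Its important feature is that there is no loss depending on $n$.

**Lemma A.5.** *Let $U$ be a $d\times n$ matrix with columns $u_t\in\{-1,0,1\}^d$, whose first $d$ columns form the identity. Put $\Delta=\det(UU^{\mathsf T})$. Let $\sigma=2^b\ge\max(2,\sqrt d)$, with $b$ an integer, and let $G$ be uniform on $\{0,\dots,\sigma-1\}^n$. Then for every $y$,*
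$$\Pr[UG=y]\le(C\log\sigma)^{2d}\,\sigma^{-d}\,\Delta^{-1/2}.$$

*Proof.* Let
$$\chi(s)=\frac{|\sin\pi\sigma s|}{\sigma|\sin\pi s|}=\prod_{i=0}^{b-1}|\cos\pi2^is|.$$
This function has period $1$ and is at most $1$. It satisfies

- $\chi(s)\le1/(2\sigma|s|)$ for $|s|\le\frac12$;
- $\chi(s)\le\cos(\pi\sigma s/2)\le e^{-\sigma^2s^2}$ for $|s|\le1/\sigma$;
- $\chi(s)\ge2/\pi$ for $|s|\le1/(2\sigma)$.

The first two bounds give, for $q\ge1$,
$$\int_0^1\chi^q\le\frac{\sqrt\pi}{\sigma\sqrt q}+\frac{2^{1-q}\log\sigma}{\sigma}\le\frac{C\log\sigma}{\sigma\sqrt q}.\tag{1}$$

By Fourier inversion, the probability is at most $\int_{[0,1]^d}\prod_t\chi(u_t\cdot\theta)\,d\theta$. Divide $[0,1]^d$ into cubes $R$ of side $1/\sigma$, and put $m_R=\sup_R\prod_{t\le d}\chi(\theta_t)$. The first bound gives $\sum_Rm_R\le(C\log\sigma)^d$.

Fix $R$, with center $(c_1,\dots,c_d)$. Put $c_t=0$ for $t>d$, and $f_t(\theta)=\chi(u_t\cdot\theta-c_t)$. By the third bound, the integrand on $R$ is at most $m_R(\pi/2)^d\prod_tf_t$. It therefore suffices to prove
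$$\int_R\prod_tf_t\le(C\log\sigma/\sigma)^d\Delta^{-1/2}.\tag{2}$$

For a $d$-element set $I$ of columns, put $p_I=\det(U_I)^2/\Delta$. By Cauchy–Binet, $\sum p_I=1$. Put $\rho_t=\sum_{I\ni t}p_I$, so that $\rho_t\le1$ and $\sum\rho_t=d$. Discard the factors $f_t$ with $\rho_t=0$. Hölder's inequality gives
$$\int_R\prod_tf_t\le\prod_{I:\,p_I>0}\Big(\int_R\prod_{t\in I}f_t^{1/\rho_t}\Big)^{p_I}.$$

The map $\theta\mapsto(u_t\cdot\theta)_{t\in I}$ sends $R$ to a parallelepiped with edges of length at most $\sqrt d/\sigma\le1$. By Lemma A.4, this is covered by $2^d$ balls of radius $\sqrt d/2$. Comparing volumes, it meets at most $C^d$ cells of the unit grid. Changing variables and applying (1) in each cell,
$$\int_R\prod_{t\in I}f_t^{1/\rho_t}\le\Big(\frac{C\log\sigma}{\sigma}\Big)^d\Delta^{-1/2}\Big(\frac{\prod_{t\in I}\rho_t}{p_I}\Big)^{1/2}.$$
Finally, the weighted arithmetic–geometric mean inequality gives
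$$\prod_{I:\,p_I>0}\Big(\frac{\prod_{t\in I}\rho_t}{p_I}\Big)^{p_I}\le\sum_I\prod_{t\in I}\rho_t\le\frac{d^d}{d!}\le e^d.$$
This proves (2). ∎

## Appendix B. Proofs

### B.1. Merging voters

**Proposition B.1.** *Let $0<\varepsilon\le\frac12$ and $\operatorname{depth}(A)\ge\varepsilon$. There are $n^*\le\varepsilon^{-C}$ and a linear map $\mathbb R^{n^*}\to\mathbb R^n$ taking $Q_{n^*}$ into $Q_n$ with the following property. If $A^*\subseteq Q_{n^*}$ is the preimage of $A$, then there is a centered function with values between $0$ and $\mathbf 1_{A^*}$ and mean at least $\varepsilon/30$.*

*Proof.* **Step 1: a centered function that tolerates deletions.** For $B\subseteq A$, let $v(B)$ be the maximum of
$$\mathbb E[2g-g^2]=1-\|1-g\|^2$$
over centered $g$ with $0\le g\le\mathbf 1_B$. Choose $B$ to minimize $v(B)+(2/\varepsilon)\lambda(A\setminus B)$, and let $g$ attain $v(B)$.

Since $0\le v\le1$, comparison with $A$ gives $\lambda(A\setminus B)\le\varepsilon/2$. Hence $\operatorname{depth}(B)\ge\varepsilon/2$. Lemma A.1 gives $v(B)\ge\varepsilon/2$, and so $\mathbb Eg\ge\varepsilon/4$.

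For $Z\subseteq Q_n$, let $g_Z$ attain $v(B\setminus Z)$. The function $g$ is the nearest point to $1$ in a convex set containing $g_Z$. Together with the choice of $B$, this yields
$$\|g-g_Z\|^2\le v(B)-v(B\setminus Z)\le(2/\varepsilon)\lambda(A\cap Z).\tag{3}$$

**Step 2: the voters to be kept.** Let $\tau$ be a sufficiently large fixed power of $\varepsilon$. For $V\subseteq[n]$ and $i\notin V$, put
$$I_i=\sum\{\hat g(S)^2:i\in S,\ |S\setminus V|\le2\}.$$
Adding $i$ to $V$ increases $\sum_S\hat g(S)^2\max(0,3-|S\setminus V|)$ by at least $I_i$, and this sum never exceeds $3$. So there is $V$ with $|V|\le3/\tau$ and $I_i\le\tau$ for all $i\notin V$. Note also that $\sum_{i\notin V}I_i\le2$.

Write $h\in Q_V$ for the coordinates in $V$. Write $\bar f(h)$ for the average of a function $f$ over all its other coordinates.

**Step 3: merging the other voters.** Put $m=\lceil1/\tau\rceil$. For each $i\notin V$, choose $\beta(i)\in[m]$ and $\xi_i\in\{-1,1\}$ uniformly and independently. Our linear map sends $(h,y)\in Q_V\times Q_m$ to the point $x$ with $x_V=h$ and $x_i=\xi_iy_{\beta(i)}$ for $i\notin V$. Let $f^*$ denote the composition of $f$ with this map.

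The monomial $x^S$ becomes $\xi^{S\setminus V}h^{S\cap V}y^{O(S)}$, where $O(S)$ is the set of values that $\beta$ takes an odd number of times on $S\setminus V$. Say that $S$ *collapses* if $|O(S)|\le2$ and $|O(S)|<|S\setminus V|$.

Each $S$ collapses with probability at most $18/m$. This is clear if $|S\setminus V|\le2$. Otherwise expose $\beta$ on all but three elements of $S\setminus V$, and let $O$ be the set of values taken an odd number of times so far. Collapse requires $|O|\le5$. It also requires that one of the last three values lies in $O$ or that two of them coincide. This has probability at most $(15+3)/m$.

Let $\Pi$ be the projection onto functions of degree at most $2$ in $y$, with arbitrary dependence on $h$. Write $\Pi f^*=f^\circ+r_f$. Here $r_f$ comes from the collapsing sets, and $f^\circ$ from the sets with $|O(S)|=|S\setminus V|\le2$. Distinct sets giving the same monomial in $(h,y)$ give distinct monomials in $\xi$. Averaging over $\xi$ and $\beta$, we get $\mathbb E\|r_f\|^2\le18/m$ whenever $|f|\le1$.

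Let $X_j$ be the squared norm of the part of $g^\circ$ formed by the monomials containing $y_j$. Given $\beta$, that part has degree at most $2$ in $\xi$, and $\mathbb E_\xi X_j\le\sum_{\beta(i)=j}I_i$. Bonami's inequality gives
$$\mathbb E\sum_jX_j^2\le81\,\mathbb E\sum_j\Big(\sum_{\beta(i)=j}I_i\Big)^2\le81(2\tau+4/m).$$

We can thus fix $\beta$ and $\xi$ with $\|r_g\|^2+\|r_{\mathbf 1_A}\|^2+\sum_jX_j^2\le522\tau$. Put $\delta=(522\tau)^{1/4}\le1$. Then:

- (a) $\|\overline{f^*}-\bar f\|\le\delta$ for $f=g$ and for $f=\mathbf 1_A$.
- (b) $\|\mathbb E[g^*y]\|\le\delta$. Indeed, every $\hat g(\{i\})$ is zero, so only $r_g$ contributes.
- (c) For every $j$, the part of $\Pi g^*$ containing $y_j$ has norm at most $2\delta$.

**Step 4: exact balance at the kept voters.** Put $a=\overline{\mathbf 1_A}$ and $a^*=\overline{\mathbf 1_{A^*}}$, and let $Z=\{x:a^*(x_V)<a(x_V)/2\}$. By (a),
$$\lambda(A\cap Z)\le2\,\mathbb E|a-a^*|\le2\delta.$$
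So (3) gives $\|g-g_Z\|\le2\sqrt{\delta/\varepsilon}$. Moreover, $\overline{g_Z}/2\le a^*$ everywhere.

For each $h$, either raise or lower the function $g^*(h,\cdot)/2$ pointwise, staying between $0$ and $\mathbf 1_{A^*}$, until its average is $\overline{g_Z}(h)/2$. Call the result $g_1$. Since $g_Z$ is centered, $\mathbb E[g_1h]=0$. Also,
$$\|g_1-g^*/2\|^2\le\mathbb E|g_1-g^*/2|=\tfrac12\mathbb E\big|\overline{g_Z}-\overline{g^*}\big|\le\sqrt{\delta/\varepsilon}+\delta/2.$$

Put $\eta=3(\delta/\varepsilon)^{1/4}$. By the choice of $\tau$, we may assume $\eta\le c\varepsilon^4$ with $c$ as small as we wish. From (a)–(c) we obtain
$$\mathbb Eg_1\ge\varepsilon/8-\eta\ge\varepsilon/10,\qquad\|\mathbb E[g_1y]\|\le\eta.$$
For each $j$, the part of $\Pi g_1$ containing $y_j$ has norm at most $\eta$.

**Step 5: exact balance at the merged voters.** Put $b=\varepsilon/60$. We claim that for every unit vector $w\in\mathbb R^m$ and every function $\zeta$ of $h$,
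$$\mathbb E\big[g_1|w\cdot y+\zeta|\big]\ge b\varepsilon/20.\tag{4}$$

If $\max|w_j|\le b$, Berry–Esseen shows that $|w\cdot y+\zeta|>b$ outside a set of measure $\varepsilon/20$. This gives (4).

Otherwise, take $j$ with $|w_j|>b$. Let $\tilde\zeta$ be $\zeta$ truncated to $[-T,T]$, where $T=40/(b\varepsilon)$. Then
$$|w\cdot y+\zeta|\ge|w\cdot y+\tilde\zeta|-(|w\cdot y|-T)_+,$$
and the last term has mean at most $1/T$. The function $y_j(w\cdot y+\tilde\zeta)-w_j$ lies in the range of $\Pi$, has norm at most $1+T$, and has $y_j$ in all its monomials. So the left side of (4) is at least
$$\big|\mathbb E[g_1y_j(w\cdot y+\tilde\zeta)]\big|-\frac1T\ge\frac{b\varepsilon}{10}-\eta(1+T)-\frac{b\varepsilon}{40}\ge\frac{b\varepsilon}{20}.$$
This proves the claim.

Every linear form $f=u\cdot h+w\cdot y$ now satisfies
$$|\mathbb E[g_1f]|\le\eta\|w\|\le\tfrac12\mathbb E[g_1|f|].$$
By Lemma A.2 there is $\psi$, with $|\psi|\le\frac12$, such that $g_1(1-\psi)$ is centered. The function $\frac23g_1(1-\psi)$ has the required properties, and $n^*=|V|+m\le\varepsilon^{-C}$. ∎

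### B.2. A dense family leaves few classes of errors

From here on, $\ell$ is a sufficiently large integer and $n\le2^{C_0\ell}$, for a fixed constant $C_0$. Implied constants may depend on $C_0$. Put
$$\Lambda=\sqrt\ell\,\log\ell,\qquad J=\lceil\ell^{\ell/2}(\log\ell)^{4\ell}\rceil,\qquad d=\min(n,\ell).$$

For a $d\times n$ matrix $U$ of rank $d$, define the Euclidean norm $\|y\|_*=(y^{\mathsf T}(UU^{\mathsf T})^{-1}y)^{1/2}$ on $\mathbb R^d$. Thus $\|Ux\|_*$ is the length of the orthogonal projection of $x$ onto the row space of $U$. Put $\omega(x)=\exp(\|Ux\|_*^2/4)$, and call $x$ **typical** if $\|Ux\|_*\le3\sqrt\ell$.

If $\Gamma$ is a standard Gaussian vector in the row space, then
$$\mathbb E\omega=\mathbb E_\Gamma\mathbb E_xe^{\Gamma\cdot x/\sqrt2}\le\mathbb E_\Gamma e^{\|\Gamma\|^2/4}=2^{d/2}.\tag{5}$$
By Markov's inequality, the atypical points of $Q_n$ have measure at most $2^{-\ell-1}$.

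**Proposition B.2.** *Let $P\subseteq Q_n$ have $\lambda(P)\ge2^{-\ell}$. There are an integer $d\times n$ matrix $U$ of rank $d$ and a nonempty set $F\subseteq P$, with $|F|\le2^{O(\ell)}$, such that the following hold.*

1. *If $z\in\mathbb Z^n$ and $Uz=0$, then $2z=\sum_{a\in F}c'_aa$ for integers $c'_a$ with $\sum|c'_a|\le2\|z\|_1$.*
2. *Let $s\le2\ell$, and let $y_1,\dots,y_s\in\mathbb R^d$ have $\|y_i\|_*\le\Lambda$. In any list of $J+1$ integer points of $\sum_i[0,1]y_i$, some two entries differ by $\sum_{a\in F}c_aUa$. Here the $c_a$ are integers, $|c_a|\le\ell$, and $c_a=0$ unless $a$ is typical.*

*Proof.* Choose a maximal set $D\subseteq[n]$ such that no two distinct points of $P$ agree outside $D$. Then $|P|\le2^{n-|D|}$, so $|D|\le\ell$. By maximality, for each $t\notin D$ there are $a_t,a'_t\in P$ with
$$a_t-a'_t=2(e_t-u_t),$$
where $u_t$ is supported on $D$ and has entries in $\{-1,0,1\}$.

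Enlarge $D$ to size $d$, and relabel so that $D=[d]$. Put $u_t=e_t$ for $t\le d$, and let $U$ have columns $u_t$. If $Uz=0$, then $z=\sum_{t>d}z_t(e_t-u_t)$, and so $2z=\sum_{t>d}z_t(a_t-a'_t)$. Thus the first assertion holds once $F$ contains all the $a_t$ and $a'_t$.

Let $P_1$ be the set of typical points of $P$, so that $\lambda(P_1)\ge2^{-\ell-1}$. Choose a maximal $F_1\subseteq P_1$ for which the vectors $Ua$, $a\in F_1$, have distinct subset sums. Counting these sums gives $2^{|F_1|}\le(2n|F_1|+1)^d$, so $|F_1|=O(\ell^2)$. By maximality, each $Ua$ with $a\in P_1$ is a combination of the vectors $UF_1$ with coefficients in $\{-1,0,1\}$. Let $F$ consist of $F_1$, the points $a_t,a'_t$, and one arbitrary point of $P$.

Choose $\sigma=2^b$ with $\sqrt\ell\le\sigma<2\sqrt\ell$, and put
$$S=\Big\{\sum_{i=0}^{b-1}2^iUp_i:p_0,\dots,p_{b-1}\in P_1\Big\}.$$
Each member of $S$ has $\|\cdot\|_*$-norm at most $6\ell$. Each member of $S-S$ has the form required in the second assertion, since $2\sigma\le\ell$.

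Now take the $p_i$ independently and uniformly from $Q_n$. They all lie in $P_1$ with probability at least $\sigma^{-\ell-1}$. Also, $\sum2^ip_i$ is distributed as $2G-(\sigma-1)\mathbf 1$, with $G$ as in Lemma A.5. That lemma gives
$$|S|\ge\sigma^{-\ell-1}\,\sigma^d\,\Delta^{1/2}\,(C\log\ell)^{-2d},\qquad\Delta=\det(UU^{\mathsf T}).\tag{6}$$

Suppose that no two entries of the list differ by a member of $S-S$. Then the corresponding $J+1$ translates of $S$ are disjoint. By Lemma A.4, they lie in $4^\ell$ balls for $\|\cdot\|_*$ of radius $R=C\ell\log\ell$.

Since $UU^{\mathsf T}\succeq I$, we have $\|y\|_*\le\|y\|$. So the unit cubes centered at the integer points of such a ball lie in the concentric ball of radius $R+\sqrt d$. The volume of that ball is at most $(CR/\sqrt d)^d\Delta^{1/2}$. Dividing by (6), the determinant cancels:
$$J+1\le4^\ell\sigma^{\ell+1}\Big(C\sqrt{\ell/d}\,\log^3\ell\Big)^d\le\ell^{\ell/2}(C\log^3\ell)^\ell.$$
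In the last step we used $(\ell/d)^d\le e^\ell$. For large $\ell$ this contradicts the definition of $J$. ∎

### B.3. Rounding a fractional contradiction

**Proposition B.3.** *Suppose that $g$ is centered, $0\le g\le\mathbf 1_A$, and $\mathbb Eg\ge2^{1-\ell}$. Then $A$ has a zero-sum sequence of length at most $2^{O(\ell)}J$, with at most $2^{O(\ell)}$ distinct terms.*

*Proof.* **Step 1: many blocs can carry substantial weight.** Let $p$ be the probability distribution proportional to $g$. Give the restrictions of linear forms to the support of $p$ the norm $\mathbb E_p|f|$. Take an Auerbach basis $(f_i)$ of this space, which has dimension at most $n$, and put
$$P=\Big\{a\in\operatorname{supp}p:\sum_i|f_i(a)|\le2n\Big\}.$$
Markov's inequality gives $p(P)\ge\frac12$, and hence $\lambda(P)\ge2^{-\ell}$.

For $a\in P$ and all $w$, we have $|w\cdot a|\le2n\,\mathbb E_p|w\cdot x|$. By Lemma A.2, $a=\mathbb E_p[\psi_ax]$ with $|\psi_a|\le2n$. As $p$ has mean zero,
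$$a+\mathbb E_p[(2n-\psi_a)x]=0.\tag{7}$$

**Step 2: a relation with few fractional coefficients.** Apply Proposition B.2 to $P$, obtaining $U$ and $F$. Put
$$B=2n+2+2\ell+\ell|F|,\qquad M=3nB.$$
Sum (7) over $a\in F$ and multiply by $M$. This gives
$$M\sum_{a\in F}a+\sum_{x\in A}q(x)x=0,\qquad0\le q\le4nM|F|\,p.$$
By (5) and $p\le2^\ell\lambda$, we have $\sum q\omega\le\Omega$ for some $\Omega=2^{O(\ell)}$. By Carathéodory's theorem, we may replace $q$ by a nonnegative function supported on at most $n+1$ points of $A$, preserving $\sum q(x)x$ and $\sum q\omega$. Since $\omega\ge1$, we still have $\sum q\le\Omega$.

Write $\{t\}$ for the fractional part of $t$, and put
$$z^0=M\sum_{a\in F}a+\sum_x\lfloor q(x)\rfloor x=-\sum_x\{q(x)\}x.$$
Then $\|z^0\|_\infty\le n+1$. Apply Carathéodory's theorem to the vectors $(Ux,1,\omega(x))$ with coefficients $\{q(x)\}$. We obtain $x_1,\dots,x_s\in A$, with $s\le d+2$, and $r_i\ge0$, such that
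$$Uz^0+\sum_ir_iUx_i=0,\qquad\sum_ir_i\le n+1,\qquad\sum_ir_i\omega(x_i)\le\Omega.$$

**Step 3: two multiples have equivalent errors.** For $0\le j\le J$, put
$$z_j=jz^0+\sum_i\lfloor jr_i\rfloor x_i.$$
The integer point $Uz_j=-\sum_i\{jr_i\}Ux_i$ lies in the zonotope generated by the vectors $y_i=-\min(1,Jr_i)\,Ux_i$.

We check that $\|y_i\|_*\le\Lambda$. Put $\rho=\|Ux_i\|_*$. There is nothing to prove if $\rho\le\Lambda$. Otherwise,
$$\|y_i\|_*\le J\Omega\,\rho e^{-\rho^2/4}\le J\Omega\,\Lambda e^{-\Lambda^2/4}\le\Lambda,$$
because $\log(J\Omega)=O(\ell\log\ell)$ while $\Lambda^2=\ell\log^2\ell$.

By Proposition B.2(2), there are $j<j'$ and integers $c_a$, with $|c_a|\le\ell$, such that
$$z=z_{j'}-z_j-\sum_{a\in F}c_aa$$
satisfies $Uz=0$.

**Step 4: absorbing the error.** Put $k=j'-j$. Then
$$\|z\|_\infty\le2k(n+1)+s+\ell|F|\le kB.$$
Proposition B.2(1) gives $2z=\sum_Fc'_aa$ with $\sum|c'_a|\le2nkB$. Hence
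$$2(z_{j'}-z_j)-\sum_{a\in F}(2c_a+c'_a)a=0.\tag{8}$$

By construction, $z_{j'}-z_j$ is a nonnegative integer combination of points of $A$, in which every $a\in F$ has coefficient at least $kM$. Since
$$|2c_a+c'_a|\le4nkB<2kM,$$
all coefficients in (8) are nonnegative, and those on $F$ are positive. Their sum is at most $2^{O(\ell)}J$, and at most $|F|+n+d+3$ distinct points occur. ∎

### B.4. Proof of Theorem 3.1

We prove the theorem under the weaker hypothesis $\operatorname{depth}(A)\ge\varepsilon/8$. This slack is used below.

Put $\ell=\lceil L\rceil+9$. Proposition B.1 gives a set $A^*$ in dimension at most $2^{C_0\ell}$, for an absolute constant $C_0\ge2$. It also gives a centered function between $0$ and $\mathbf 1_{A^*}$ with mean at least $\varepsilon/240\ge2^{1-\ell}$. Proposition B.3 gives a zero-sum sequence in $A^*$, and the linear map carries it to a zero-sum sequence in $A$.

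For sufficiently small $\varepsilon$, its length is at most $2^{O(\ell)}J\le K(\varepsilon)$. It has at most $2^{O(\ell)}=(1/\varepsilon)^{O(1)}$ distinct terms. ∎

### B.5. Proof of Theorem 3.2

Let the frame be $K(\varepsilon)$-coherent. Two facts follow from sequences of length two.

- $\mathcal M$ is upward closed. If $B\in\mathcal M$ and $B\subseteq B'\notin\mathcal M$, then the sequence $B,(B')^c$ satisfies (c1) and (c2) but not (c3).
- $\mathcal H$ is an antichain. If $B\subsetneq B'$ are ties, then $B,(B')^c$ satisfies (c1) and (c2) but not (c4).

**Case 1: $\lambda(\mathcal H)<\varepsilon/2$.** A zero-sum sequence in $\mathcal M$ violates (c3). So Section B.4 gives $\operatorname{depth}(\mathcal M)<\varepsilon/8$. By Lemma A.3, the depth is attained by some $w\ge0$. After a small perturbation, $w$ is positive and rational, and $w\cdot x\ne0$ on $Q_n$.

The family $\mathcal M'=\{x:w\cdot x>0\}$ defines a measurable frame, and $\lambda(\mathcal M\setminus\mathcal M')<\varepsilon/8$. Each member of $\mathcal M'\setminus\mathcal M$ is either a tie or the negative of a member of $\mathcal M\setminus\mathcal M'$. So the distance is less than $\varepsilon$.

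**Case 2: $\lambda(\mathcal H)\ge\varepsilon/2$.** Sperner's theorem gives $\lambda(\mathcal H)\le n^{-1/2}$, so $n\le4/\varepsilon^2$. With $\ell$ as in Section B.4, we may apply Proposition B.2 to $P=\mathcal H$.

Call the typical members of $\mathcal M$ and the unit vectors $e_1,\dots,e_n$ the *strict* vectors. Call the typical members of $\mathcal H$ the *weak* vectors. All these vectors satisfy $\|Ux\|_*\le\Lambda$, and the weak vectors are closed under negation.

Suppose that some $\theta\in\mathbb R^d$ has $\theta\cdot Ux>0$ for strict $x$ and $\theta\cdot Ux=0$ for weak $x$. We may take $\theta$ rational. Then $w=U^{\mathsf T}\theta$ has positive coordinates and classifies every typical bloc correctly. The resulting measurable frame is at distance at most $2^{-\ell-1}<\varepsilon$, as required.

It remains to rule out the alternative. If no such $\theta$ exists, Motzkin's theorem gives a relation
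$$\sum_ir_iUx_i=0,\qquad r_i\ge0,\qquad\sum_ir_i=1,$$
among strict and weak vectors, in which the strict vectors have total coefficient $\gamma>0$. Choose the relation to maximize $\gamma$. At an optimal vertex of this linear program, it has at most $d+1$ terms.

Put $N=d+2+\ell|F|$. Apply Proposition B.2(2) to the points
$$\sum_i\lfloor jNr_i\rfloor Ux_i=-\sum_i\{jNr_i\}Ux_i\qquad(0\le j\le J).$$
We obtain $j<j'$ such that the integers $k_i=\lfloor j'Nr_i\rfloor-\lfloor jNr_i\rfloor\ge0$ satisfy
$$\sum_ik_iUx_i=\sum_{a\in F}c_aUa.$$
Here $|c_a|\le\ell$, and only weak vectors $a$ occur on the right.

We claim that $k_i>0$ for some strict $x_i$. Suppose not, and put $\rho_i=(j'-j)Nr_i-k_i$. Then $|\rho_i|<1$, and
$$\sum_i\rho_iUx_i+\sum_ac_aUa=0.$$
The strict coefficients here are nonnegative and total at least $N\gamma$. A negative coefficient on a weak vector can be replaced by a positive one on its negative. After this replacement, the sum of all coefficients is less than $N$. Normalizing contradicts the maximality of $\gamma$, which proves the claim.

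The vector $z=\sum k_ix_i-\sum c_aa$ satisfies $Uz=0$ and $\|z\|_1\le2^{O(\ell)}J$. Proposition B.2(1) gives
$$2\sum_ik_ix_i-\sum_{a\in F}(2c_a+c'_a)a=0.$$
Replace negative multiples of ties by positive multiples of their negatives. We get a nonnegative integer relation among $\mathcal M\cup\mathcal H\cup\{e_1,\dots,e_n\}$. It contains a strict vector and has at most $2^{O(\ell)}J\le K(\varepsilon)$ terms, counted with multiplicity.

Delete the unit vectors from this relation. The remaining sequence is nonempty and satisfies (c1) and (c2). If it contains a member of $\mathcal M$, it violates (c3). Otherwise a unit vector was deleted, and it violates (c4). Either way, $K(\varepsilon)$-coherence fails. ∎

### B.6. Proof of Corollary 3.3

(1) Let $A\subseteq Q_{n+1}$ consist of $(1,x)$ for winning $x$ and $(-1,-x)$ for losing $x$. A zero-sum sequence in $A$ of length $2j$ is the same thing as a trade of length $j$, and there are none of odd length. So Section B.4 gives $\operatorname{depth}(A)<\varepsilon/8$.

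Let $(w_0,w)$ attain the depth. By Lemma A.3 we may take $w\ge0$. Then $w_0+w\cdot x$ is positive on winning and negative on losing coalitions, with fewer than $(\varepsilon/8)2^{n+1}$ exceptions.

(2) Put $A=\{(x,-y):x\succ y\}\subseteq Q_{2n}$. A zero-sum sequence in $A$ is a cancellation failure. So there are $u,v$ with $u\cdot x-v\cdot y>0$ for all but $(\varepsilon/8)4^n$ of the pairs $x\succ y$.

The involution $(x,y)\mapsto(-y,-x)$ preserves $\succ$. Hence $v\cdot x-u\cdot y>0$ holds with the same number of exceptions. So $w=u+v$ satisfies $w\cdot(x-y)>0$ with at most $(\varepsilon/4)4^n$ exceptions.

The relation $x\succ y$ is preserved when $(x_i,y_i)$ changes from $(-1,1)$ to $(1,-1)$. The argument of Lemma A.3, applied to this move, lets us take $w\ge0$. Perturb $w$ to be strictly positive and normalize it to obtain $\mu$. ∎

### B.7. Proof of Theorem 4.1

Only the lower bounds remain.

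**Sets.** Put $N=\lfloor L\rfloor$. Let $T$ be an Alon–Vũ matrix with columns $b_1,\dots,b_N$. Some $T^{-1}e_j$ has an entry of absolute value $X\ge N^{(1/2-o(1))N}$. The vector $e_j$ is half the difference of two points of $Q_N$. So one of these points, say $x$, has the form $\sum c_ib_i$ with $\max|c_i|\ge X>1$.

Put
$$A=\{-x\}\cup\{\operatorname{sign}(c_i)b_i:c_i\ne0\}.$$
Up to scaling, $A$ has just one linear relation, and its coefficients are $1$ and the $|c_i|$. They are positive, so $\operatorname{depth}(A)\ge2^{-N}\ge\varepsilon$. Every zero-sum sequence in $A$ uses $-x$, and therefore has length at least $X$.

**Frames.** Put $N=\lceil L\rceil-2$. Take Han's game on $N$ voters, whose shortest trade has length $q\ge N^{(1/2-o(1))N}>2$. It cannot have both a complementary pair of winners and a complementary pair of losers, since these would form a trade of length two. Put $s=1$ if it has no complementary losers, and $s=-1$ otherwise. Define a frame on $N+1$ voters by
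$$\mathcal M=\{(s,x):x\text{ wins}\}\cup\{(-s,-x):x\text{ loses}\}.$$
This frame has no ties, and the choice of $s$ makes $\mathcal M$ upward closed. Its zero-sum sequences of length $2j$ correspond to trades of length $j$. In particular it is not measurable, so its distance from every measurable frame is at least $2^{-N-1}>\varepsilon$.

Suppose that a sequence of length $j$ satisfies (c1) and (c2). Take each term twice, so that all coordinates of the sum are even and nonpositive. Add voters to the blocs until the sum is zero. The blocs stay in $\mathcal M$, so we obtain a trade of length $j$. Thus $j\ge q$, and the frame is $(q-1)$-coherent.

Both lower bounds have the form $L^{(1/2-o(1))L}=(1/\varepsilon)^{(1/2-o(1))\log\log(1/\varepsilon)}$. ∎
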